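\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lex}[1]{\langle #1\rangle}
\newcommand{\add}{\operatorname{add}}
\newcommand{\eps}{\varepsilon}

\title{Monotone Kolmogorov--Arnold Networks Simulate Monotone Real Circuits with Polylogarithmic Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every nondecreasing function on $N$ points of the plane is computed exactly by nondecreasing univariate functions and $O((\log\log N)^5)$ additions, that is, by a monotone Kolmogorov--Arnold Network (KAN) with that many nodes. First, the wiring of the network depends only on $N$. Second, $\Omega(\log\log N)$ additions are sometimes necessary, so the worst-case cost is $(\log\log N)^{\Theta(1)}$. Third, using these networks as primitive blocks, every monotone real circuit of size $s$ on $n$ Boolean inputs can be rewritten with unary monotone gates and addition in size $O(s\log^5 n)$. The simulation of Hrube\v{s} and Pudl\'ak (2018) has size $O(sn)$. For gates of arity $k$, their bound $O(sn^{k-1})$ improves to $O(sn^{k-2}\log^5n)$. Fourth, a computation tree with $T$ monotone binary nodes, each with partial Lipschitz constants at most $1$, is approximated within $\eps$ by a monotone KAN with $O(T(\log\log(T/\eps))^5)$ nodes. The main device is a square-root recursion in which the coarse and the fine subproblems run on the same wires.
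\end{abstract}

\section{Introduction}
\label{sec:intro}

A monotone real circuit may use any nondecreasing function $\R^2\to\R$ as a gate. The model was introduced to prove lower bounds for cutting-planes proofs \cite{pudlak,hakencook}, and it can be exponentially stronger than Boolean circuits \cite{rosenbloom}. By the Kolmogorov--Arnold theorem \cite{kolmogorov}, addition is the only binary operation needed to build continuous functions. It is natural to ask how far this remains true for monotone computation: what does it cost to replace an arbitrary monotone gate by nodes of the form
\begin{equation}
\label{eq:node}
(g,h)\;\longmapsto\;\alpha(g)+\beta(h),\qquad \alpha,\beta:\R\to\R\ \text{nondecreasing}?
\end{equation}
Hrube\v{s} and Pudl\'ak \cite{hp} showed that a factor $O(n)$ suffices in a circuit with $n$ Boolean inputs. This is logarithmic in the number $N\le 2^n$ of input pairs that a gate can receive. Their result leaves the true overhead anywhere between a constant and $n$, and we know of no later improvement on either side. We show that the cost of one gate is unbounded, but only polynomial in $\log\log N$.

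A network of nodes \eqref{eq:node} is a KAN \cite{liu} with monotone edges, and our gate-by-gate simulation resembles Tankman's construction of deep KANs \cite{tankman}, whose terminology we use. There each operation of a computation tree is replaced by a \emph{primitive block} built for the domain that actually reaches it, and the blocks are chained with identity wires. The blocks of \cite{tankman} cover a fixed list of operations, and the block for multiplication uses subtraction. We construct a domain-sensitive block with monotone edges for \emph{every} monotone binary operation.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item We show that one copy of a block can solve a coarse problem together with independent fine problems on all of its cells (Lemma~\ref{lem:share}).
\item We construct a block with $O((\log\log N)^5)$ additions for an arbitrary monotone operation on $N$ points (Theorem~\ref{thm:main}).
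\item We prove a lower bound of $\Omega(\log\log N)$ additions (Proposition~\ref{prop:lower}).
\item We deduce simulations of monotone real circuits and of monotone computation trees (Corollaries~\ref{cor:circuit} and~\ref{cor:tree}).
\end{enumerate}

\paragraph{Related work.}
The closest work is \cite{hp}. It proves that a Boolean function of $n$ variables with a size-$s$ circuit of $k$-ary monotone real gates has a circuit of size $O(sn^{k-2})$ with binary monotone gates, and one of size $O(sn^{k-1})$ with unary monotone gates and addition. The first reduction was prompted by a question of Hrube\v{s} \cite{hrubes} and of Filmus, Hrube\v{s} and Lauria \cite{fhl}. We study the remaining step, from binary gates to addition. Proposition~\ref{prop:blocks}(c) below is a form of the halving argument of \cite{hp}. Square-root recursion with a single recursive call goes back to van Emde Boas \cite{veb}. Encoding maxima by exponential weights and proving lower bounds by gate elimination are standard techniques. KANs with monotone edges are used for certified monotonicity by Polo-Molina, Alfaya and Portela \cite{monokan}.

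\section{Preliminaries}
\label{sec:prelim}

\subsection{Monotone KAN definition}

\begin{definition}
A \emph{scheme} of size $s$ consists of input wires, a sequence of $s$ addition nodes, each reading two earlier wires, and a designated output wire. A \emph{monotone KAN} is a scheme together with a choice of maps \eqref{eq:node} at every node and a nondecreasing map applied to the output.
\end{definition}

Such a network is a circuit with at most $3s+1$ unary monotone gates and additions. Identity wires put it in the layered form of \cite{liu}. Let $\add(N)$ be the least $s$ such that, for every $P\subset\R^2$ with $|P|\le N$, every coordinatewise nondecreasing $f:P\to\R$ is computed by a monotone KAN of size at most $s$.

Logarithms are to base $2$. Fix $N\ge16$, let $m$ be the least power of two with $2^m\ge N$, and put
\[
\lambda:=\log m=\Theta(\log\log N).
\]
A \emph{dyadic interval} is a set of $m$-bit integers with a prescribed prefix. Every interval of $m$-bit integers is the disjoint union of its maximal dyadic subintervals, and there are at most $2m$ of these. We call them its \emph{dyadic pieces}.

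\subsection{Definitions for the main theorem}

Let $P$ be a set of at most $N$ points. A \emph{score} is a function $P\to\R$. A score $g$ \emph{determines} $h$ if $g(p)\le g(q)$ implies $h(p)\le h(q)$, or equivalently if $h$ is a nondecreasing function of $g$. To \emph{obtain} $h$ means to produce a wire that determines it. In particular, scores may be replaced by their ranks at no cost.

We write $\lex{g,h}$ for a score that orders $P$ lexicographically, first by $g$ and then by $h$. It costs one addition, since $g+\eps h$ is such a score for small $\eps>0$. Longer tuples are defined in the same way.

\begin{definition}[Cost]
An \emph{instance} $(z_1,\dots,z_k;f)$ is a list of input scores and a target score. A scheme \emph{solves} it if, for some choice of the univariate maps, the output determines $f$. The \emph{cost} of a class of instances is the least size of a single scheme that solves them all.
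\end{definition}

All cost bounds below refer to wirings that are independent of the instance. Three observations are used without comment. A constant target is solved by every scheme. Inputs may be replaced by scores that determine them. The cost of a union of two classes is at most the sum of their costs plus one, because a final node can select either output.

\begin{definition}[Banded and guided instances]
\label{def:banded}
An instance $(x,y;f)$ is \emph{banded} if $y$ determines a score $b$, whose level sets are called \emph{bands}, such that
\begin{enumerate}[label=\textup{(B\arabic*)},leftmargin=*,noitemsep]
\item on each band, $y$ determines $f$;
\item if $b(p)<b(q)$ and $x(p)\le x(q)$, then $f(p)\le f(q)$.
\end{enumerate}
It is \emph{guided} if it has a third input $g$ and satisfies
\begin{enumerate}[label=\textup{(B\arabic*)},leftmargin=*,start=3]
\item if $b(p)<b(q)$ and $x(p)\le x(q)$, then $\max(f(p),g(p))\le\min(f(q),g(q))$.
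\end{enumerate}
\end{definition}

In a banded instance $f$ is monotone in $(x,y)$: if $x(p)\le x(q)$ and $y(p)\le y(q)$, then (B1) or (B2) gives $f(p)\le f(q)$. Restrictions of banded or guided instances to subsets are again banded or guided.

\subsection{Distinction: size vs.\ Lipschitz product}
\label{subsec:distinction}

As is usual for monotone real circuits, a univariate map counts as one gate, however complicated it is. On a finite domain it can be taken continuous and piecewise linear with at most $N$ knots. Our maps have very large ratios of slopes. Thus we bound the number of nodes, and we make no claim about the layer-wise Lipschitz product studied in \cite{tankman}.

\section{A block-sharing lemma}
\label{sec:share}

Splitting a problem of size $R^2$ into a coarse and a fine problem of size $R$ normally doubles the cost. The next lemma avoids the doubling, provided the coarse inputs are constant on the sets where the fine problems live.

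\begin{lemma}[Block sharing]
\label{lem:share}
Suppose a scheme of size $s$ solves $(u_1,\dots,u_k;f_0)$ on $P$. Call the level sets of $(u_1,\dots,u_k)$ \emph{cells}, and suppose that the same scheme solves the restriction of $(z_1,\dots,z_k;f)$ to each cell. Then from the $u_i$ and $z_i$, at cost at most $s+3k$, one obtains a score $w$ that determines $f_0$ on $P$ and determines $f$ on each cell.
\end{lemma}

\begin{proof}
Call a score \emph{separating} if its level sets are exactly the cells. Put $t=\lex{u_1,\dots,u_k}$ and replace each $u_i$ by the separating score $\lex{u_i,t}$.

We first arrange that all wires of the coarse solution are separating and that all maps at its nodes are strictly increasing. Suppose this holds before a node, with each new wire determining the old one. The old value of the node can be written as $\alpha(G)+\beta(H)$ with $G,H$ separating. Replace it by $(\alpha(G)+\eps G)+(\beta(H)+\eps^2H)$. For small $\eps>0$ this is separating and determines the old value.

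Let $G_j$ be the score on wire $j$ in this coarse solution. Let $g_j(p)$ be the value on wire $j$ in the fine solution for the cell of $p$. We make wire $j$ carry $\lex{G_j,g_j}$. At the inputs this is $\lex{u_i,t,z_i}$, and these scores cost at most $3k$ additions in total.

Suppose node $l$ reads wires $i,j$, with coarse maps $\alpha,\beta$ and with fine maps $\alpha_C,\beta_C$ on the cell $C$. For small $\eps>0$, the score equal to $\alpha(G_i)+\eps\alpha_C(g_i)$ on each cell $C$ is determined by $\lex{G_i,g_i}$, because $G_i$ is separating and $\alpha$ is strictly increasing. The same holds for $\beta(G_j)+\eps\beta_C(g_j)$. Their sum is $G_l+\eps g_l$, as required. Take $w$ to be the output wire.
\end{proof}

\begin{corollary}[Conditioning]
\label{cor:cond}
If a scheme of size $s$ solves $(z_1,\dots,z_k;f)$ on every level set of a score $c$, then $\lex{c,f}$ is obtained from $c$ and the $z_i$ at cost at most $s+3k$.
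\end{corollary}

\begin{proof}
Apply the lemma with $u_1=\dots=u_k=f_0=c$. Identity maps solve the coarse instance.
\end{proof}

We call this \emph{conditioning on $c$}. It will always be used with a bounded number of inputs, so it adds $O(1)$ to the cost.

\section{Main theorem}
\label{sec:main}

\subsection{Primitive blocks for monotone operations}

In a banded instance, call $A\subset P$ \emph{descending} if $x(p)>x(q)$ whenever $p,q\in A$ and $b(p)<b(q)$.

\begin{proposition}[Basic blocks]
\label{prop:blocks}
The following outputs can be obtained at the stated costs.
\begin{center}
\begin{tabular}{cllc}
\toprule
& Data & Output & Cost\\
\midrule
\textup{(a)} & scores $g,h$ & $\max(g,h)$ or $\min(g,h)$ & $1$\\
\textup{(b)} & a banded instance, a threshold $t$ & the indicator of $\{f\ge t\}$ & $1$\\
\textup{(c)} & a banded instance with $\le R$ bands, $R\ge2$ & $f$ & $O(\log R)$\\
\textup{(d)} & a banded instance, a descending set $A$ & $M\le f$ with $M=f$ on $A$ & $11$\\
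\bottomrule
\end{tabular}
\end{center}
In \textup{(d)} one may instead require $M\ge f$.
\end{proposition}

\begin{proof}
Negating all scores preserves schemes, via $\alpha\mapsto-\alpha(-\,\cdot\,)$. It also preserves banded instances and descending sets. So it suffices to treat $\max$ in (a) and $M\le f$ in (d). In (b)--(d) we take $f$ with values in $\{1,\dots,N\}$, and empty maxima are $0$.

For (a), rank the values of $g$ and $h$ jointly. Then $3^{\operatorname{rank}g}+3^{\operatorname{rank}h}$ determines $\max(g,h)$.

For (b), let $\theta(\eta)$ be the least $x(p)$ with $f(p)\ge t$ and $y(p)\le\eta$, or $1+\max x$ if there is none. Then $\theta$ is nonincreasing, and $f\ge t$ exactly where $x-\theta(y)\ge0$.

For (c), suppose first that there are two bands. Let $\ell(q)$ be the maximum of $f(p)$ over the points $p$ of the lower band with $x(p)\le x(q)$. This score is determined by $x$. It is at least $f$ on the lower band and at most $f$ on the upper band. Let $g^-$ equal $f$ on the lower band and $N$ on the upper, and let $g^+$ equal $0$ on the lower band and $f$ on the upper. Both are determined by $y$, and
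\[
f=\max\bigl(g^+,\min(g^-,\ell)\bigr).
\]
In general, number the bands from $0$ and condition on $c=\lfloor b/2\rfloor$. This gives the banded instance $(x,\lex{c,f};f)$ with at most $\lceil R/2\rceil$ bands. Repeat.

For (d), let $A_1,A_2,\dots$ be the nonempty intersections of $A$ with the bands, in increasing order of $b$, and put $e_j=\max_{A_j}f$. Process the indices in decreasing order of $e_j$. Give each index one of three colours, different from the colours of the nearest processed index on each side. Then two indices $i<j$ have different colours whenever $e_l<\min(e_i,e_j)$ for all $l$ with $i<l<j$.

Fix a colour, and let $j$ range over its indices. Define
\[
\xi_j(q)=\max\{f(p):p\in A_j,\ x(p)\le x(q)\},\qquad
\eta_j(q)=\max\{f(p):p\in A_j,\ y(p)\le y(q)\}.
\]
Let $J(q)=\{j:\xi_j(q)>0,\ \eta_j(q)>0\}$. Let $M_x(q)$ and $M_y(q)$ be the maxima of $\xi_j(q)$ and of $\eta_j(q)$ over $J(q)$. With $\omega(0)=0$ and $\omega(t)=(N+1)^t$ for $t\ge1$, the score
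\[
\sum_j\omega(\xi_j(q))\;-\sum_{j:\ \eta_j(q)=0}\omega(e_j)
\]
has the form $\alpha(x)+\beta(y)$. It is at most $0$ if $J(q)$ is empty. Otherwise every $j$ with $\eta_j(q)=0$ exceeds all of $J(q)$, and so has $\xi_j(q)=e_j$ because $A$ is descending. The score then equals $\sum_{j\in J(q)}\omega(\xi_j(q))$. Hence it determines $M_x$. Symmetrically, one addition gives $M_y$.

If $q\in A_j$, then $J(q)=\{j\}$ and $\xi_j(q)\ge\eta_j(q)=f(q)$. So $\min(M_x,M_y)=f$ on $A_j$. We claim that $\min(M_x,M_y)\le f$ everywhere. Suppose both exceed $f$ at $q$, and let $j_1=\min J(q)$ and $j_2=\max J(q)$. By (B2), $\xi_j(q)\le f(q)$ when $A_j$ lies in a band below that of $q$. Therefore $e_{j_2}>f(q)$, and $q$ is in the band of $A_{j_2}$. For $j>j_1$ all points of $A_j$ have smaller $x$ than $q$, so $\eta_j(q)\le f(q)$. Therefore $e_{j_1}\ge\eta_{j_1}(q)>f(q)$, and (B1) shows that $q$ is not in the band of $A_{j_1}$. Thus $j_1<j_2$. For every index $l$ strictly between them, of any colour, the points of $A_l$ are below $q$ in both coordinates, so $e_l\le f(q)$. This contradicts the colouring.

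Let $M$ be the maximum of $\min(M_x,M_y)$ over the three colours. The cost is $3\cdot3+2$.
\end{proof}

Two further blocks are needed. The first modifies a coordinate so that it becomes constant on prescribed tiles, as Lemma~\ref{lem:share} requires. The second corrects an approximate answer.

\begin{proposition}[Auxiliary blocks]
\label{prop:aux}
\leavevmode
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=*]
\item \emph{Contraction.} Let $a$ be a score with $m$-bit integer values and let $c$ be any score. For each value $k$ of $c$, let $\mathcal J_k$ be a possibly empty family of disjoint dyadic intervals. The sets $\{c=k,\ a\in J\}$ with $J\in\mathcal J_k$ are called \emph{tiles}. Say that $p$ is \emph{linked} to $q$ through $(k,J)$ if
\[
J\in\mathcal J_k,\qquad a(p),a(q)\in J,\qquad c(p)\le k\le c(q).
\]
From $a$ and $c$, at cost $O(\lambda^3)$, one obtains a score $\hat a$ with two properties.
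\begin{itemize}[leftmargin=*,noitemsep]
\item Every nonempty tile is a level set of $\hat a$, and $a$ is constant on each other level set.
\item If $\hat a(p)<\hat a(q)$, then $a(p)<a(q)$ or $p$ is linked to $q$.
\end{itemize}
Consequently, if $\hat a(p)\le\hat a(q)$, then $a(p)\le a(q)$ or $p$ is linked to $q$.
\item \emph{Correction.} Guided instances in which $f$ and $g$ take values in $\{0,\dots,N\}$ have cost $O(\lambda^4)$.
\end{enumerate}
\end{proposition}

Proposition~\ref{prop:aux} is proved in Section~\ref{sec:verify}, using only Section~\ref{sec:share} and Proposition~\ref{prop:blocks}.

\begin{theorem}[Monotone primitive blocks]
\label{thm:main}
There are absolute constants $c_1,c_2>0$ such that, for all $N\ge16$,
\[
c_1\log\log N\;\le\;\add(N)\;\le\;c_2(\log\log N)^5 .
\]
The upper bound is attained by a single scheme that depends only on $N$.
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{prop:lower}. For the upper bound, let $f$ be nondecreasing on $P\subset\R^2$, with coordinates $x,y$. Then $(x,\lex{y,x};f)$ is banded with $b=y$. Let $C(R)$ be the cost of banded instances with at most $R$ bands. We prove
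\begin{equation}
\label{eq:rec}
C(R^2)\le C(R)+O(\lambda^4).
\end{equation}
Since $C(2)=O(1)$ and $\lambda$ squarings lead from $2$ to $2^m\ge N$, this gives the theorem.

Take a banded instance with at most $R^2$ bands. Let $x$ have $m$-bit integer values and let $f$ have values in $\{1,\dots,N\}$. Group the bands into $R$ consecutive \emph{strips} of at most $R$ bands each. Write $\rho(p)\in\{1,\dots,R\}$ for the strip of $p$.

\paragraph{Step 1: a coarse target.}
For $0\le r\le R$ put
\[
u_r(t)=\max\{f(p):\rho(p)\le r,\ x(p)\le t\},
\]
with value $0$ if the set is empty. This is nondecreasing in $r$ and in $t$.

For strip $r$, divide the $m$-bit integers into consecutive intervals $I_1,\dots,I_K$, called \emph{bricks}, as follows. The first starts at $t_1=0$. Given the start $t_i$ of $I_i$, put $v_i=u_r(t_i)$. Start $I_{i+1}$ at the least $t>t_i$ with $u_{r-1}(t)>v_i$. If there is no such $t$, then $I_i$ is the last brick. By construction,
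\begin{equation}
\label{eq:brick}
u_{r-1}(t)\le v_i\le u_r(t)\qquad(t\in I_i).
\end{equation}
For $p$ in strip $r$ with $x(p)\in I_i$, set $F(p)=v_i$. By (B2) and \eqref{eq:brick},
\begin{equation}
\label{eq:sandwich}
f(p),\,F(p)\in\bigl[u_{r-1}(x(p)),\,u_r(x(p))\bigr].
\end{equation}
With the conventions $v_{-1}=v_0=0$ and $v_{K+1}=N$, the choice of the bricks also gives
\begin{equation}
\label{eq:range}
v_{i-1}<f(p)\le v_{i+1}.
\end{equation}

\paragraph{Step 2: the recursive call.}
Apply (A1) with $a=x$ and $c=\rho$, where $\mathcal J_r$ consists of the dyadic pieces of the bricks of strip $r$. Call the resulting score $X$. The tiles cover $P$, so the nonempty tiles are exactly the level sets of $X$.

We claim that $\rho(p)\le\rho(q)$ and $X(p)\le X(q)$ imply $F(p)\le F(q)$. Suppose first that $x(p)\le x(q)$. Within one strip the claim holds because the $v_i$ increase, and across strips it follows from \eqref{eq:sandwich}. Otherwise $p$ is linked to $q$ through some $(r,J)$. Let $v$ be the value of the brick of strip $r$ that contains $J$. If $\rho(p)=r$, then $F(p)=v$. If $\rho(p)<r$, then $F(p)\le u_{r-1}(x(p))\le v$ by \eqref{eq:sandwich} and \eqref{eq:brick}. Similarly $v\le F(q)$, which proves the claim.

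Thus $(X,\lex{\rho,X};F)$ is banded, with the strips as bands. On each tile, $(x,y;f)$ also has at most $R$ bands. By Lemma~\ref{lem:share}, at total cost $C(R)+O(\lambda^3)$ we obtain a score $w$ that determines $F$ and determines $f$ on each tile.

\paragraph{Step 3: assembling a strip.}
Fix a strip. For $0\le i\le K$, let $Q_i$ be the set of its points with $x\in I_i\cup I_{i+1}$, where $I_0=I_{K+1}=\emptyset$. The set $Q_i$ is a union of at most $4m$ tiles. On it, $(y,\lex{X,w};f)$ is banded with the tiles as bands, so Proposition~\ref{prop:blocks}(c) gives $f$ at cost $O(\lambda)$.

The sets $Q_i$ with $i$ even partition the strip, and $x$ determines the index $i$. Conditioning on this index gives $\lex{i,f}$. Define, on $Q_i$,
\[
h_{\mathrm{even}}=
\begin{cases}
v_{i-1},& f\le v_i,\\
\min(f,v_{i+1}),& f>v_i.
\end{cases}
\]
On $Q_i$ this is nondecreasing in $f$ and lies in $[v_{i-1},v_{i+1}]$. Hence $\lex{i,f}$ determines $h_{\mathrm{even}}$. Define $h_{\mathrm{odd}}$ in the same way from the odd indices. By \eqref{eq:range}, both are at most $f$. A point with $x\in I_i$ has $f\in(v_{i-1},v_i]$ or $f\in(v_i,v_{i+1}]$, so one of the two equals $f$ there. Therefore $f=\max(h_{\mathrm{even}},h_{\mathrm{odd}})$ on the strip. Conditioning on $\rho$, we obtain $\lex{\rho,f}$ at cost $O(\lambda)$.

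\paragraph{Step 4: correction.}
By \eqref{eq:sandwich}, the instance $(x,\lex{\rho,f},F;f)$ is guided, with the strips as bands. So (A2) gives $f$ at cost $O(\lambda^4)$. This proves \eqref{eq:rec}.
\end{proof}

\begin{corollary}[Monotone real circuits]
\label{cor:circuit}
Let $n\ge2$. A size-$s$ circuit of unary and binary monotone real gates on $\{0,1\}^n$ can be simulated exactly by $O(s\log^5n)$ unary monotone gates and additions. A Boolean function with a size-$s$ circuit of $k$-ary monotone real gates, for fixed $k\ge2$, has such a circuit of size $O(sn^{k-2}\log^5n)$.
\end{corollary}

\begin{proof}
Each binary gate receives at most $2^n$ pairs of values. Replace it by the block of Theorem~\ref{thm:main} for that domain. For the second statement, first apply the reduction of \cite{hp} to $O(sn^{k-2})$ binary gates.
\end{proof}

\begin{corollary}[Computation trees]
\label{cor:tree}
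Let $\Phi:[0,1]^n\to[0,1]$ be given by a computation tree whose leaves are coordinates. Suppose its $T\ge1$ internal nodes are nondecreasing maps $[0,1]^2\to[0,1]$ that are $1$-Lipschitz in each argument. For $0<\eps\le1/4$ there is a monotone KAN with continuous piecewise-linear edges and $O(T(\log\log(T/\eps))^5)$ nodes that approximates $\Phi$ uniformly within $\eps$.
\end{corollary}

\begin{proof}
Let $G=\lceil2T/\eps\rceil$. For each node take a block that is exact on the grid of spacing $1/G$, and extend its univariate maps by linear interpolation. The block and the operation are both monotone and agree at the corners of each grid square, so they differ by at most $2/G$. Now compose errors as in \cite{tankman}. Since the partial Lipschitz constants are at most $1$, the error at a node is at most $2/G$ plus the errors at its two children. The total is at most $2T/G\le\eps$.
\end{proof}

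\subsection{An increment-based lower bound on the size}
\label{subsec:lower}

\begin{proposition}[Lower bound]
\label{prop:lower}
For every $s\ge0$ we have $\add(3^{16\cdot80^s})>s$.
\end{proposition}

\begin{proof}
A \emph{pattern} is a finite set with injective scores $x,y,f$ such that $f$ is monotone in $(x,y)$. Call it \emph{$(s,\delta)$-hard} if no scheme of size at most $s$ solves $(x,y;f)$ on any subset of density at least $\delta$. This depends only on the three orders.

\paragraph{Amplification.}
Give $A^t$ the three lexicographic orders. If $A$ is $(s,\delta)$-hard, then $A^t$ is $(s,\delta^t)$-hard. Indeed, in a subset of density at least $\delta^t$, some prefix is continued by at least $\delta|A|$ different letters. Choosing one point for each such letter gives a copy of a subset of $A$ of density at least $\delta$. Since $(7/8)^{16}<1/8$, the sixteenth power of an $(s,7/8)$-hard pattern is $(s,1/8)$-hard.

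The pattern $x=(1,2,3)$, $y=(3,2,1)$, $f=(1,3,2)$ is $(0,7/8)$-hard. So there is a $(0,1/8)$-hard pattern with $3^{16}$ points. It remains to turn an $(s,1/8)$-hard pattern $A$ with $M\ge3^{16}$ points into an $(s+1,7/8)$-hard pattern $B$ with $M^5$ points.

\paragraph{Construction.}
Rank the coordinates of $A$ from $0$ to $M-1$, and put $R=M^2$. For $0\le i<R$ and $0\le k<M$, let $e=2(Mi+k)$ and define the open intervals $L_{i,k}=(e,e+1)$ and $G_{i,k}=(e+1,e+2)$. For each pair $(i,j)$ with $0\le i,j<R$, place one order-isomorphic copy of $A$ in the plane, in one of the following $2M$ ways.
\begin{itemize}[leftmargin=*,noitemsep]
\item \emph{Wide with parameter $t$}: the point of $x$-rank $k$ has $x\in L_{i,k}$, and all points have $y\in G_{j,t}$.
\item \emph{Tall with parameter $k$}: the point of $y$-rank $t$ has $y\in L_{j,t}$, and all points have $x\in G_{i,k}$.
\end{itemize}
Choose all coordinates distinct. Let $f$ order the copies lexicographically by $(i,j)$, and order each copy as in $A$. The result is a pattern $B$ with $R^2M=M^5$ points.

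For strictly increasing $\alpha,\beta:\R\to\R$, let $a_{i,k}$ be the increment of $\alpha$ between the endpoints of $G_{i,k}$. Let $b_{j,t}$ be the increment of $\beta$ between those of $G_{j,t}$. In a wide copy with parameter $t$, call the point of $x$-rank $k$ \emph{good} if $a_{i,k}\ge b_{j,t}$. In a tall copy with parameter $k$, call the point of $y$-rank $t$ good if $b_{j,t}>a_{i,k}$. Moving from a good point of a wide copy to a point of that copy with larger $x$ raises $\alpha(x)$ by more than $a_{i,k}$, and changes $\beta(y)$ by at most $b_{j,t}$. Thus $x$ determines $\alpha(x)+\beta(y)$ on the good points of a wide copy. Likewise $y$ determines it on the good points of a tall copy.

Choose the $R^2$ placements independently and uniformly. For a fixed weak ordering of the $2RM$ increments, the fraction of good points in each copy has mean $1/2$. By Hoeffding's inequality \cite{hoeffding}, the average of $R^2$ independent $[0,1]$-valued variables of mean $1/2$ is below $1/4$ with probability at most $\exp(-R^2/8)$. There are at most $(2RM)^{2RM}$ weak orderings, and $(2M^3)^{2M^3}\exp(-M^4/8)<1$. So we can fix placements for which, for every $\alpha$ and $\beta$, at least a quarter of the points of $B$ are good.

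\paragraph{Eliminating a node.}
Suppose a scheme of size $s+1$ solves a subset $S\subset B$ of density at least $7/8$. Its first node has the form $\alpha(x)+\beta(y)$. Adding a small multiple of $x+y$ makes $\alpha$ and $\beta$ strictly increasing, and the new value determines the old one. The good points in $S$ have density at least $1/8$ in $B$, hence in some copy of $A$. On those points the first node is determined by an input and can be deleted. This contradicts the hardness of $A$.
\end{proof}

\begin{remark}[Continuous targets]
Let a pattern have $M$ points and ranks in $\{1,\dots,M\}$, and let $\kappa(t)=\min(1,\max(0,t))$. The function
\[
\varphi(u,v)=\max_p\frac{f(p)}{M^2}\min\bigl(\kappa(Mu-x(p)+1),\ \kappa(Mv-y(p)+1)\bigr)
\]
is nondecreasing and $1$-Lipschitz in each argument. It equals $f(p)/M^2$ at $(x(p)/M,y(p)/M)$. An approximation with error below $1/(2M^2)$ therefore determines $f$. Hence $\Omega(\log\log(1/\eps))$ nodes are sometimes necessary in Corollary~\ref{cor:tree}, already for $T=1$.
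\end{remark}

\section{Inductive verification of (A1) and (A2)}
\label{sec:verify}

\subsection{Bit trees}

A \emph{bit tree} for two $m$-bit integers $a,c$ is a decision tree in which each internal node reads the most significant unread bit of one of them. The choice of variable may depend on the bits already read. The score of the tree is the position of the leaf reached, with $0$-children to the left.

\begin{lemma}[Bit trees]
\label{lem:bit}
The score of a bit tree is obtained from $a$ and $c$ at cost $O(\lambda^2)$.
\end{lemma}

\begin{proof}
We work on the whole grid of $4^m$ pairs, and prolong the tree until it reads all bits. For $u,v\in\{1,2,4,\dots,m\}$, cut $a$ into digits of $u$ bits and $c$ into digits of $v$ bits. Let $S_{u,v}$ be the tree that simulates the given one, but reads a whole digit whenever one of its bits is first requested. Its children are ordered by the value of the digit. We want the score of $S_{1,1}$.

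The tree $S_{m,v}$ reads part of $c$, then all of $a$, then the rest of $c$. Its score is $\lex{\gamma(c),a,c}$ for some nondecreasing $\gamma$, and costs two additions. The same holds for $S_{u,m}$ with the roles exchanged. For $u,v<m$ we show that $S=S_{u,v}$ is obtained by \emph{one} addition from $A=S_{2u,v}$ and $B=S_{u,2v}$. As there are $(\lambda+1)^2$ pairs $(u,v)$, this proves the lemma.

The tree $A$ behaves like $S$, except that it reads each even-numbered digit of $a$ immediately after its predecessor. We regard these as two consecutive nodes. The tree $B$ does the same for $c$. Divide each path of $S$ into \emph{phases}, the maximal runs of reads from one variable, numbered $1,2,\dots$. The phase of digit $i$ of $a$ either equals that of digit $i-1$ or exceeds it by two. Which case occurs depends only on the digits that $S$ reads up to and including digit $i-1$ of $a$. The phase of the first digit is fixed. Consequently, at each node of $A$ that reads a digit of $a$, the phase $k$ of that digit is the same for all points below the node. Give this node weight $\eps^k$, and give the nodes of $A$ that read $c$ weight $0$.

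Let $\alpha$ increase, between consecutive leaves of $A$, by the weight of their lowest common ancestor. Define $\beta$ on the leaves of $B$ symmetrically, with weights on the nodes that read $c$.

Suppose $p$ precedes $q$ in $S$. By symmetry, assume that their paths in $S$ part at digit $i$ of $a$, in phase $k$, after $j$ digits of $c$ have been read. Everything that $A$ reads before digit $i$ of $a$ is also read before it by $S$. So their paths in $A$ part at the same digit, and
\[
\alpha(A(q))-\alpha(A(p))\ge\eps^k.
\]
In $B$ their paths part at a node $z$ that reads either digit $i$ of $a$ or, in advance, digit $j+1$ of $c$. In both cases, all digits that $S$ reads up to and including digit $j$ of $c$ are known at $z$. So digit $j+1$ of $c$, if it exists, has phase $k+1$ for every point below $z$. All nodes of $B$ at or below $z$ therefore have weight at most $\eps^{k+1}$, and
\[
|\beta(B(q))-\beta(B(p))|\le4^m\eps^{k+1}.
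\]
For $\eps<4^{-m}$, the sum $\alpha(A)+\beta(B)$ orders the points as $S$ does.
\end{proof}

\subsection{The contraction block}

An \emph{$h$-stage instance} has inputs $a$ and $c$, where $a$ has bits $a_1,\dots,a_h$ and $c$ is any score. Its target is
\begin{equation}
\label{eq:staged}
f=\lex{\sigma_{\emptyset}(c),\,a_1,\,\sigma_{a_1}(c),\,a_2,\,\dots,\,\sigma_{a_1\cdots a_{h-1}}(c),\,a_h},
\end{equation}
where each prefix $\pi$ has its own nondecreasing map $\sigma_\pi$. Looking at the first entry in which two points differ shows that $f$ is monotone in $(a,c)$.

\begin{lemma}[Staged instances]
\label{lem:staged}
The $2m$-stage instances have cost $O(\lambda^3)$.
\end{lemma}

\begin{proof}
One stage costs one addition. It suffices to show, for $h\le m$, that $2h$ stages cost at most $O(\lambda^2)$ more than $h$ stages. Take $c$ to be $m$-bit valued. Let $a'$ consist of the first $h$ bits of $a$, and let $f_0$ be the tuple \eqref{eq:staged} truncated after $a_h$.

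Build a bit tree for $a'$ (padded with zeros) and $c$ as follows. A node consists of a prefix $\pi$ of $a'$ and a dyadic interval $J$ containing $c$. If $|\pi|=h$, stop. Otherwise read a bit of $c$ if $\sigma_\pi$ is nonconstant on $J$, and read a bit of $a'$ if it is constant. Let $\tau$ be the score of this tree. It costs $O(\lambda^2)$ by Lemma~\ref{lem:bit}.

Suppose two points share a prefix $\pi$ with $|\pi|<h$ and have different values of $\sigma_\pi(c)$. Then the tree separates them by a bit of $c$. Hence $\tau$ determines $\sigma_\pi(c)$ on the points with prefix $\pi$, and $(a',\tau;f_0)$ is an $h$-stage instance. Its cells are the nonempty leaves of the tree. On each leaf, $f$ orders the points as the target of an $h$-stage instance in $c$ and the last $h$ bits of $a$. By Lemma~\ref{lem:share}, one copy of the $h$-stage scheme gives a score $w$ that determines $f_0$ and determines $f$ on each leaf.

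A level set of $f_0$ has the form $\{a'=\pi,\ c\in S\}$, where $S$ is a maximal interval on which $\sigma_{\pi'}$ is constant for all proper prefixes $\pi'$ of $\pi$. The tree splits an interval only when one of these maps is nonconstant on it. So the leaves in this level set correspond to the at most $2m$ dyadic pieces of $S$, and $\tau$ orders them by $c$. On the level set, $(a,\lex{\tau,w};f)$ is therefore banded with at most $2m$ bands. Proposition~\ref{prop:blocks}(c), conditioned on $f_0$, gives $\lex{f_0,f}$ at cost $O(\lambda)$. This score determines $f$.
\end{proof}

\begin{proof}[Proof of \textup{(A1)}]
Take $c$ to be integer valued. For a prefix $\pi$ of length at most $m$, with dyadic interval $J$, call $k-\frac12$ and $k+\frac12$ \emph{cuts} whenever $J\in\mathcal J_k$. Let $\sigma_\pi(c)$ count the cuts below $c$. Pad $a$ with $m$ trailing zeros, let $\sigma_\pi$ be constant for longer prefixes, and obtain the score $f$ of \eqref{eq:staged} from Lemma~\ref{lem:staged}.

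The tile $\{c=k,\ a\in J\}$ consists exactly of the points whose tuple has a certain initial segment, ending with $\sigma_\pi(c)$. So each tile is an interval in the order of $f$. The tiles are disjoint, and we let $\hat a$ be $f$ with each tile collapsed to one value. The other level sets of $\hat a$ are level sets of $f$, on which $a$ is constant.

If $\hat a(p)<\hat a(q)$, then $f(p)<f(q)$. If the two tuples first differ at a bit, then $a(p)<a(q)$. If they first differ at $\sigma_\pi$, then $a(p),a(q)\in J$, and a cut $k\pm\frac12$ lies between $c(p)$ and $c(q)$. Then $c(p)\le k\le c(q)$, so $p$ is linked to $q$.
\end{proof}

\subsection{The correction block}

\begin{proof}[Proof of \textup{(A2)}]
Let $E(V)$ be the cost of guided instances in which $f$ and $g$ take values in $\{0,\dots,V-1\}$. Proposition~\ref{prop:blocks}(b) gives $E(2)\le1$. We prove
\begin{equation}
\label{eq:rec2}
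E(V^2)\le E(V)+O(\lambda^3).
\end{equation}
Since $\lambda+1$ squarings lead from $2$ to $4^m>N$, this gives (A2).

Take a guided instance with values below $V^2$, and let $x$ and $b$ be $m$-bit valued. Put
\[
f_0=\lfloor f/V\rfloor,\qquad g_0=\lfloor g/V\rfloor,\qquad Z_D=\{f_0=g_0=D\}.
\]
Condition (B3) also holds for $f_0$ and $g_0$. By Proposition~\ref{prop:blocks}(b) and conditioning on $g_0$, we obtain
\[
c=\lex{g_0,\operatorname{sign}(f_0-g_0)}
\]
at cost $O(1)$. The set $Z_D$ is its level set $c=(D,0)$.

\paragraph{Step 1: barriers and segments.}
Say that $p$ \emph{jumps over} $D$ if $D$ lies strictly between $f_0(p)$ and $g_0(p)$. For such a point $p$ and any $q\in Z_D$, condition (B3) gives
\begin{equation}
\label{eq:jump}
b(q)>b(p)\ \Rightarrow\ x(q)<x(p),\qquad\quad b(q)<b(p)\ \Rightarrow\ x(q)>x(p).
\end{equation}
Call a band index a \emph{barrier} for $D$ if its band contains a point that jumps over $D$. A \emph{segment} for $D$ is a maximal interval of $m$-bit integers containing no barrier. For a segment $S$, let $I_S$ be the smallest integer interval containing $x(q)$ for all $q\in Z_D$ with $b(q)\in S$. By \eqref{eq:jump}, the intervals $I_S$ for a given $D$ are disjoint, and none contains the $x$-value of a point that jumps over $D$.

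Apply (A1) twice, both times with the score $c$ above, and with nonempty families only at the values $(D,0)$.
\begin{itemize}[leftmargin=*,noitemsep]
\item For $a=x$, use the dyadic pieces of the intervals $I_S$. Call the result $X$.
\item For $a=b$, use the dyadic pieces of the segments $S$. Call the result $B$.
\end{itemize}
Suppose $p$ is linked to $q$, in either application, through an interval belonging to $(D,0)$. Then neither point jumps over $D$, and $c(p)\le(D,0)\le c(q)$. If $g_0(p)=D$, the sign in $c(p)$ gives $f_0(p)\le D$. If $g_0(p)<D$, then $f_0(p)\le D$ because $p$ does not jump over $D$. The same reasoning applies to $q$, and so
\begin{equation}
\label{eq:linked}
\max(f_0(p),g_0(p))\le D\le\min(f_0(q),g_0(q)).
\end{equation}

\paragraph{Step 2: the recursive call.}
Let $Y$ be $\lex{B,y}$ with each tile of $B$ collapsed to one value. We claim that $(X,Y,g_0;f_0)$ is guided, with the level sets of $B$ as bands.

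On a tile of $B$, the target $f_0$ is constant. Any other level set of $B$ lies in one original band, and there $Y$ determines $y$ and hence $f_0$. This proves (B1). Now let $B(p)<B(q)$ and $X(p)\le X(q)$. If $p$ is linked to $q$ in either application, then \eqref{eq:linked} gives (B3). Otherwise $b(p)<b(q)$ and $x(p)\le x(q)$, and (B3) is inherited from the original instance.

Consider a cell of $(X,Y,g_0)$. If it lies in a tile of $B$, then it lies in some $Z_D$. After subtracting $DV$ from $f$ and $g$, the original instance on this cell is guided with values below $V$. On any other cell $y$ is constant, and so is $f$. By Lemma~\ref{lem:share}, at total cost $E(V)+O(\lambda^3)$ we obtain a score $w$ that determines $f_0$ and determines $f$ on each cell.

\paragraph{Step 3: the target on $Z_D$.}
Fix $D$ and a segment $S$, and consider $Z_D\cap\{b\in S\}$. The dyadic pieces of $I_S$ divide this set into at most $2m$ columns. The dyadic pieces of $S$ divide it into at most $2m$ rows. The column index is determined by $x$, and the row index by $y$. Each nonempty intersection of a row and a column is a cell.

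On one column, $(x,\lex{\mathrm{row},w};f)$ is banded with the rows as bands. Proposition~\ref{prop:blocks}(c) and conditioning give $\lex{\mathrm{column},f}$. Next, $(y,\lex{\mathrm{column},f};f)$ is banded with the columns as bands. A second application gives $f$ on $Z_D\cap\{b\in S\}$, at total cost $O(\lambda)$.

The segments and the individual barriers for $D$ partition the band indices into intervals. Number these intervals consecutively, and let $\pi(q)$ be the number of the one containing $b(q)$. On a barrier band, $y$ already determines $f$. So conditioning on $\pi$ gives $\lex{\pi,f}$ on $Z_D$, and $(x,\lex{\pi,f};f)$ is banded there, with band score $\pi$.

Of any two consecutive intervals in this partition, at least one is a barrier. By \eqref{eq:jump}, each of the three sets $Z_D\cap\{\pi\equiv i\bmod 3\}$ is therefore descending. Apply Proposition~\ref{prop:blocks}(d) to each and take the maximum. This gives $f$ on $Z_D$.

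Finally, condition on $\lex{f_0,g_0}$, with a constant target on the level sets where $f_0\ne g_0$. At cost $O(\lambda)$ we obtain $z=\lex{f_0,g_0,f^*}$, where $f^*=f$ on every $Z_D$ and $f^*=0$ elsewhere.

\paragraph{Step 4: the remaining points.}
Fix a level set $\{f_0=D\}$. It consists of $Z_D$ and the two sets
\[
A^-=\{f_0=D>g_0\},\qquad A^+=\{f_0=D<g_0\}.
\]
For $p,q\in A^-$ we have $f(p)>g(q)$, and for $p,q\in A^+$ we have $g(p)>f(q)$. By (B3), both sets are descending in the original instance. On this level set, Proposition~\ref{prop:blocks}(d) gives $M^-\le f$ with equality on $A^-$, and $M^+\ge f$ with equality on $A^+$. Moreover, $z$ determines the score $h$ that equals $0$ on $A^-$, $f$ on $Z_D$, and $V^2$ on $A^+$. Checking the three sets in turn shows that
\[
f=\min\bigl(M^+,\max(M^-,h)\bigr).
\]
Conditioning on $f_0$ gives $\lex{f_0,f}$, which determines $f$. This step costs $O(1)$, and \eqref{eq:rec2} follows.
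\end{proof}

\section{Discussion}

\subsection{What is proved}

The table compares the number of unary monotone gates and additions needed in each setting. The earlier bounds are those given by \cite{hp} and its method.
\begin{center}
\begin{tabular}{lcc}
\toprule
Object simulated & Earlier & Here\\
\midrule
One binary gate on $N$ points, worst case & $O(\log N)$ & $(\log\log N)^{\Theta(1)}$\\
Binary circuit of size $s$ on $n$ bits & $O(sn)$ & $O(s\log^5n)$\\
$k$-ary circuit of size $s$ on $n$ bits & $O(sn^{k-1})$ & $O(sn^{k-2}\log^5n)$\\
\bottomrule
\end{tabular}
\end{center}
In particular, a size lower bound for circuits built from unary monotone gates and addition transfers to all binary monotone real circuits, with a loss of $O(\log^5n)$.

\subsection{Open questions}

\begin{itemize}[leftmargin=*]
\item \emph{The exponent.} We place the exponent of $\log\log N$ between $1$ and $5$, and do not determine it. Two powers come from Lemma~\ref{lem:bit}, and one from each of the three later recursions.
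\item \emph{Whole circuits.} Proposition~\ref{prop:lower} rules out a constant-size replacement for a gate. It does not rule out a constant-factor simulation that reorganises the whole circuit.
\item \emph{Lipschitz control.} We do not know how many nodes a monotone block needs if the slopes of its edges must also be bounded (Section~\ref{subsec:distinction}).
\end{itemize}

\subsection{Connection to certified monotone KANs}

Architectures such as MonoKAN \cite{monokan} guarantee monotonicity by constraining each edge. Corollary~\ref{cor:tree} shows that, for targets composed of monotone binary operations with partial Lipschitz constants at most $1$, this constraint costs few nodes: a power of $\log\log(T/\eps)$ per operation, whatever the input dimension. The statement concerns representation only. It does not bound the number of spline coefficients by the same quantity, and it says nothing about training.

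\begin{thebibliography}{99}

\bibitem{fhl} Y.~Filmus, P.~Hrube\v{s} and M.~Lauria. Semantic versus syntactic cutting planes. In \emph{Proc.\ STACS 2016}, LIPIcs 47, 2016.

\bibitem{hakencook} A.~Haken and S.~A.~Cook. An exponential lower bound for the size of monotone real circuits. \emph{J.\ Comput.\ System Sci.} 58 (1999), 326--335.

\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J.\ Amer.\ Statist.\ Assoc.} 58 (1963), 13--30.

\bibitem{hrubes} P.~Hrube\v{s}. A note on semantic cutting planes. ECCC Report TR13-128, 2013.

\bibitem{hp} P.~Hrube\v{s} and P.~Pudl\'ak. A note on monotone real circuits. \emph{Inform.\ Process.\ Lett.} 131 (2018), 15--19. Also ECCC Report TR17-048.

\bibitem{kolmogorov} A.~N.~Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl.\ Akad.\ Nauk SSSR} 114 (1957), 953--956.

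\bibitem{liu} Z.~Liu et al. KAN: Kolmogorov--Arnold Networks. arXiv:2404.19756, 2024.

\bibitem{monokan} A.~Polo-Molina, D.~Alfaya and J.~Portela. MonoKAN: Certified monotonic Kolmogorov--Arnold network. arXiv:2409.11078, 2024.

\bibitem{pudlak} P.~Pudl\'ak. Lower bounds for resolution and cutting plane proofs and monotone computations. \emph{J.\ Symbolic Logic} 62 (1997), 981--998.

\bibitem{rosenbloom} A.~Rosenbloom. Monotone real circuits are more powerful than monotone Boolean circuits. \emph{Inform.\ Process.\ Lett.} 61 (1997), 161--164.

\bibitem{tankman} A.~Tankman. Layer-wise Lipschitz-product control for deep Kolmogorov--Arnold network representations of compositionally structured functions. arXiv:2604.26444, 2026.

\bibitem{veb} P.~van Emde Boas. Preserving order in a forest in less than logarithmic time and linear space. \emph{Inform.\ Process.\ Lett.} 6 (1977), 80--82.

\end{thebibliography}

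\end{document}
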